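\documentclass{amsart}
\usepackage{amssymb,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\top}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Hubs carry signal]{Hubs Carry Signal: The Detection Boundary of Nearest-Neighbor Two-Sample Tests for a Gaussian Mean Shift in Dimensions between $N^{1/4}$ and $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hubs in a similarity graph are usually treated as a nuisance for graph-based two-sample tests. We show that they can hold most of the information in the graph. Consider $N$ observations with balanced random labels, drawn from $\mathcal N(\pm\mu,I_d)$, where $\|\mu\|$ is polynomially small and $d=N^{\delta+o(1)}$ with $1/4<\delta<1$. Fix $k$, and consider all distribution-free tests that see only the labels and the directed Euclidean $k$-nearest neighbor graph, with or without its edge lengths. We prove that their detection boundary is $\|\mu\|^2=\min\{\sqrt{d/N},\,d/N^{3/4}\}$, up to a factor $N^{o(1)}$. The second term is produced by hubs and is attained by a linear-time statistic that counts pairs of observations with a common neighbor. When $\delta<1/2$, the weighted edge-count statistic $Z_w$ misses this boundary by a power of $N$ for every choice of nonnegative edge weights computed from distances. On the inner-product graph, which has no polynomial-size hubs, every test needs $\|\mu\|^2$ of order $\sqrt{d/N}$, again up to $N^{o(1)}$.
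\end{abstract}

\maketitle

\section{Introduction}

We study the problem of testing $H_0:F_X=F_Y$ from two samples in $\mathbb R^d$ when $d$ grows with the total sample size $N$. A graph-based test joins similar observations in the pooled sample and asks whether the edges respect the sample labels. The approach goes back to \cite{FR}. Nearest-neighbor versions were introduced in \cite{Sch,Hen}, and the statistics in current use were developed in \cite{CF,CCS,CC,ZhouC}.

In high dimension these graphs contain \emph{hubs}, nodes of very large degree \cite{NRT,RNI}. Recent methods aim to suppress them. Zhu and Chen \cite{ZhuC} penalize large degrees when building the graph. Bai and Chu \cite{BC} keep the graph and give an edge the weight $1/\max(d_i,d_j)$, where $d_i,d_j$ are the degrees of its endpoints. They ask which weights are optimal, in particular for nearest-neighbor graphs. Behind this lies a more basic question. How small a difference can be detected from the graph by any method, and do hubs make the task harder or easier?

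The existing local power theory concerns particular statistics. Detection thresholds in fixed dimension are given in \cite{Bha,Kan}. For $d$ a small multiple of $\log N$, Chen \cite{Chen} finds the local power of the generalized edge-count test under Gaussian alternatives. She shows that the number of edge pairs with a common node grows superlinearly, and that the edge count detects mean shifts at $\|\mu\|^2\asymp N^{-1/2}$. For unlabeled Gaussian mixture graphs whose average degree exceeds $d$, Li and Schramm \cite{LS} give spectral upper bounds and leave sharp lower bounds open. We know of no earlier detection boundary for all two-sample tests on a sparse nearest-neighbor graph in polynomial dimension.

We find this boundary, up to $N^{o(1)}$, for a balanced shift between spherical Gaussians, fixed $k$, and $d=N^{\delta+o(1)}$ with $1/4<\delta<1$. It changes form at $d=\sqrt N$. Above that dimension, counting edges is optimal. Below it, hubs make the graph polynomially more informative, and no reweighting of the location statistic of \cite{BC} reaches the boundary. A count of pairs of edges that meet at a hub does reach it.

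The main work is the lower bound. We reduce the graph to the entries of a Wishart matrix on a sparse mask. For $d\ll\sqrt N$, the known Gaussian approximation of masked Wishart matrices \cite{BBH} does not apply. Instead we expose the observations in order of their norms and compare each step with an erasure channel. This comparison is the information-percolation method of \cite{PW,AB}, which we adapt to dependent noise. Sequential exposure is also used in \cite{BBH}, and reflection symmetry is used for information flow on trees in \cite{EMP}.

Section \ref{sec:frame} sets up the model and quantifies hubness. Section \ref{sec:stat} defines the test, and Section \ref{sec:bound} gives the detection boundary. Section \ref{sec:perf} treats weighted edge counts, and Section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Graph-based Testing Framework}\label{sec:frame}

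\subsection{Background}
Let $X_1,\dots,X_N$ be the pooled observations. The label $\epsilon_i$ is $1$ for the first sample and $-1$ for the second. The sample sizes are $n_1$ and $n_2$.

For $\lambda\ge0$, let $G_\lambda$ be the directed graph in which $i$ points to the $k$ indices $j\ne i$ with the largest values of
\[
\ip{X_i}{X_j}-\tfrac\lambda2\|X_j\|^2 .
\]
Thus $G_1$ is the Euclidean $k$-nearest neighbor graph. The graph $G_0$ uses inner products of centered data, a known way to remove hubs \cite{Suz}. Let $A$ be the adjacency matrix of $G_\lambda$, and let $D_j=\sum_iA_{ij}$ be the in-degree of $j$.

\begin{assumption}\label{as}
The pairs $(\epsilon_i,X_i)$ are independent, $\epsilon_i$ is uniform on $\{\pm1\}$, and $X_i\sim\mathcal N(\epsilon_i\mu,I_d)$ given $\epsilon_i$. Moreover,
\[
d=N^{\delta+o(1)},\qquad m^2:=\|\mu\|^2=N^{-b+o(1)},
\]
where $0<\delta<1$, $b>0$, $k\ge1$ and $\lambda\ge0$ are fixed.
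\end{assumption}

Centering the two means at the origin is no restriction for $G_1$. A larger $b$ means a weaker signal. We write whp for ``with probability tending to one''. We write $a\lesssim a'$ if, for every fixed $\eta>0$, $a\le N^\eta a'$ for large $N$ (whp, if the quantities are random). The letters $c,C$ denote positive constants.

\subsection{Hubness phenomenon}
Put
\[
\gamma=\frac{\lambda^2}{1+\lambda^2},\qquad \rho=\frac{\lambda}{\sqrt{2+\lambda^2}} .
\]

\begin{lemma}\label{le:deg}
Under Assumption \ref{as}, whp,
\[
\sum_jD_j^2=N^{1+\gamma+o(1)},\qquad \max_jD_j\lesssim N^{2\rho/(1+\rho)}.
\]
\end{lemma}

For the Euclidean graph the two exponents are $3/2$ and $\sqrt3-1$. In $G_0$ all degrees are $N^{o(1)}$.

\subsection{Limitations of edge counts}
The following heuristic explains the results. The two labels on an edge have correlation about $m^2/\sqrt d$. Two observations that point to the same node have label correlation about $m^2/d$. The second effect is weaker, but there are $N^{1+\gamma}$ such pairs and only $kN$ edges. The total squared signal-to-noise ratio should therefore be
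\begin{equation}\label{eq:snr}
m^4\Big(\frac Nd+\frac{N^{1+\gamma}}{d^2}\Big).
\end{equation}
In \cite{BC}, the number of edge pairs with a common node is identified as the cause of inflated variance. In \eqref{eq:snr} the same number is a source of information.

\section{Shared-neighbor test statistic}\label{sec:stat}

Let $w$ be a symmetric nonnegative matrix with zero diagonal. Let $R_1^w$ and $R_2^w$ be the total weights of the pairs within the first and the second sample. The location statistic of \cite{BC}, denoted there by $Z_w^R$, is
\[
Z(w)=\frac{R^w-\E_{\rm perm}R^w}{(\mathrm{Var}_{\rm perm}R^w)^{1/2}},\qquad
R^w=\frac{(n_2-1)R_1^w+(n_1-1)R_2^w}{N-2}.
\]
The moments are taken over permutations of the labels, and $Z(w)=0$ if the variance vanishes. Write $s=w\one$, $\bar s=\sum_is_i$ and $\|w\|^2=\sum_{i<j}w_{ij}^2$.

\begin{lemma}\label{le:rep}
If the labels are independent uniform signs, then
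\[
Z(w)=\frac{1+o_P(1)}{\|\tilde w\|}\Big\{\tfrac12\epsilon\T w\epsilon+O_P\Big(\frac{|s\T\epsilon|}{\sqrt N}+\frac{\bar s}N\Big)\Big\}
\]
whenever $\|\tilde w\|>0$, where
\[
\|\tilde w\|^2=\|w\|^2-\frac{\|s\|^2}{N-2}+\frac{\bar s^2}{2(N-1)(N-2)}\le\|w\|^2 .
\]
The weights may depend on the labels.
\end{lemma}

We use two weight matrices:
\[
Z_{\rm edge}=Z(A+A\T),\qquad Z_{\rm shared}=Z(AA\T-kI).
\]
The first is the usual edge count. In the second, a pair is weighted by its number of shared neighbors, a similarity introduced for clustering in \cite{JP}. Since
\[
\epsilon\T(AA\T-kI)\epsilon=\sum_j\Big(\sum_{i\to j}\epsilon_i\Big)^2-kN,
\]
it measures how unbalanced the labels are among the observations attached to each hub. The hub's own label does not enter its term. As $\|AA\T\|_F=\|A\T A\|_F$, the statistic can be computed from the graph in $O(k^2N)$ operations.

The proposed test rejects when
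\[
M=\max(Z_{\rm edge},Z_{\rm shared})
\]
exceeds its permutation critical value. It has level $\alpha$ whenever $F_X=F_Y$. By Chebyshev's inequality, the critical value is at most $\sqrt{2/\alpha}$.

\section{Detection boundary}\label{sec:bound}

Define
\[
b^*=\max\Big\{\frac{1-\delta}2,\ \frac{1+\gamma}2-\delta\Big\},
\]
the value of $b$ at which \eqref{eq:snr} is of order one. The second term is the larger one exactly when $\delta<\gamma$.

\begin{theorem}\label{th:up}
Under Assumption \ref{as}:
\begin{enumerate}
\item[(a)] if $b<\min\{(1-\delta)/2,\,1-\gamma\}$, then $Z_{\rm edge}\to\infty$ in probability;
\item[(b)] if $\delta<\gamma$ and $b<(1+\gamma)/2-\delta$, then $Z_{\rm shared}\to\infty$ in probability.
\end{enumerate}
In particular, the power of the test based on $M$ tends to one whenever $b<b^*$.
\end{theorem}

The converse allows the test to see more than the graph. Let $\mathcal G$ consist of $G_\lambda$, the lengths $\|X_i-X_j\|$ of its edges, and all the norms $\|X_i\|$.

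\begin{theorem}\label{th:low}
Under Assumption \ref{as}, suppose that $\delta>\gamma/2$ and $b>b^*$. Then
\[
\mathrm{TV}\big(\mathcal L(\mathcal G,\epsilon),\ \mathcal L(\mathcal G)\otimes\mathcal L(\epsilon)\big)\to0 .
\]
Consequently, every test based on $(\mathcal G,\epsilon)$ that has level $\alpha$ whenever $F_X=F_Y$ has power at most $\alpha+o(1)$.
\end{theorem}

This covers every permutation test computed from $\mathcal G$, including those with degree weights, rank weights or kernel weights on the edges, and those that use longer paths or eigenvectors.

\begin{corollary}
Under Assumption \ref{as}, the detection boundary of tests based on the graph and the labels is, up to $N^{o(1)}$,
\begin{align*}
\|\mu\|^2&=\min\{\sqrt{d/N},\ d/N^{3/4}\} &&\text{for $G_1$, if } 1/4<\delta<1,\\
\|\mu\|^2&=\sqrt{d/N} &&\text{for $G_0$, if } 0<\delta<1 .
\end{align*}
\end{corollary}

Thus, for $1/4<\delta<1/2$, passing to the hub-free graph $G_0$ loses a power of $N$ that no statistic can recover.

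\section{Performance of weighted edge counts}\label{sec:perf}

The next theorem applies to any sparse graph. Put $\Lambda(w)=\|s\|^2/\|w\|^2$.

\begin{theorem}\label{th:w}
Let Assumption \ref{as} hold with $\delta<1/2$. Let $w\ne0$ be a nonnegative weight matrix with $O(N)$ nonzero entries that depends only on the inner products of the pooled observations. Suppose that $\Lambda(w)\lesssim N^\ell$ for some $\ell<1$, and that
\[
b>\max\{(1-\delta)/2,\ \ell-\delta\}.
\]
Then the labels can be coupled with uniform labels $\epsilon^0$, independent of the observations, so that $Z(w;\epsilon)-Z(w;\epsilon^0)\to0$ in probability.
\end{theorem}

In this situation $Z(w)$ stays bounded in probability. If it is asymptotically standard normal under the permutation null, then the power of its one-sided or two-sided test tends to the level.

\begin{corollary}\label{co:w}
Let Assumption \ref{as} hold with $\lambda=1$ and $\delta<1/2$. Let $d_i$ be the degrees of the undirected version of $G_1$. The conclusion of Theorem \ref{th:w} holds in the following cases.
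\begin{enumerate}
\item[(a)] $b>(1-\delta)/2$, and either $w=A+A\T$, or the edge weights are a positive nonincreasing function of $\max(d_i,d_j)$.
\item[(b)] $b>\max\{(1-\delta)/2,\ \sqrt3-1-\delta\}$, and the edge weights are any nonnegative functions of the interpoint distances, not all zero.
\end{enumerate}
Both bounds are strictly smaller than $b^*=3/4-\delta$.
\end{corollary}

Case (a) includes the weights recommended in \cite{BC}. Table \ref{tab} collects the results. For example, at $d=N^{1/3}$ the shared-neighbor test detects $\|\mu\|^2=N^{-5/12+\eta}$ for every small $\eta>0$. The statistics in case (a) need $N^{-1/3+o(1)}$.

\begin{table}[ht]
\caption{Critical value of $b$ under Assumption \ref{as} with $1/4<\delta<1/2$. Larger is better.}\label{tab}
\begin{tabular}{lll}
\toprule
Graph & Statistic & Critical $b$\\
\midrule
$G_1$ & best test, attained by $Z_{\rm shared}$ & $3/4-\delta$\\
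$G_1$ & $Z(w)$, any nonnegative weights & $\le\max\{(1-\delta)/2,\sqrt3-1-\delta\}$\\
$G_1$ & $Z(w)$, $w_{ij}=1/\max(d_i,d_j)$ & $\le(1-\delta)/2$\\
$G_1$ & $Z_{\rm edge}$ & $(1-\delta)/2$\\
$G_0$ & best test, attained by $Z_{\rm edge}$ & $(1-\delta)/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

For a Gaussian mean shift with $N^{1/4}\ll d\ll N^{1/2}$, the search for optimal edge weights has a negative answer. The signal lies in pairs of edges at a hub, and the statistics $Z(w)$ on the graph do not extract it. This does not conflict with the gains reported in \cite{BC}, whose power comparisons in the main text involve changes of scale and $d>N$.

Our results have several limits. They concern spherical Gaussians with balanced random labels and fixed $k$. They identify exponents and not constants, and we report no simulations. Theorems \ref{th:up} and \ref{th:low} do not cover minimum spanning trees. Theorem \ref{th:w} concerns the location statistic and not the scale statistic $Z^R_{\rm diff}$ of \cite{BC}. Finally, for $\delta\le\gamma/2$, Theorem \ref{th:up} still holds but we have no matching lower bound. Our bound on the percolation clusters diverges there, and tests based on longer paths may do better.

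\appendix

\section{Proof of Lemma \ref{le:deg}}\label{ap:deg}

By rotation invariance take $\mu=me_1$. Put $t=\sqrt{2\log N}$, $\beta=\sqrt{1-\rho^2}$ and $\hat y=y/\|y\|$. Note that $2/(1+\rho^2)=2-\gamma$. Row $i$ of $A$ marks the $k$ largest of the scores
\[
S_{ij}=\beta d^{-1/2}\big\{\ip{X_i}{X_j}-\tfrac\lambda2(\|X_j\|^2-d)\big\},\qquad j\ne i .
\]

\subsection{Candidate edges}
Split $X_i=(x_i,U_i,V_i)\in\mathbb R\times\mathbb R^n\times\mathbb R^{d'}$ with $n=\lfloor d/\log^2N\rfloor$. Define
\[
\xi_j=\frac{d'-\|V_j\|^2}{\sqrt{2d'}},\qquad
\zeta_{ij}=\sqrt{d'}\,\ip{\hat V_i}{\hat V_j},\qquad
S^*_{ij}=\rho\xi_j+\beta\zeta_{ij}.
\]
Gaussian and $\chi^2$ tail bounds give, whp,
\begin{equation}\label{eq:proxy}
\max_{i\ne j}|S_{ij}-S^*_{ij}|+\max_{i\ne j}\big|d^{-1/2}\ip{X_i}{X_j}-\zeta_{ij}\big|=o(1).
\end{equation}
The first coordinates enter only through the bound $\max_i|x_i|=O(t)$. Everything in this appendix therefore remains true if they are replaced by standard normal variables or by zeros.

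Both $\xi$ and $\zeta$ have moment generating function at most $e^{a^2/2}$ at every $a\ge0$. Since $d$ is polynomial in $N$, each of $\xi$, $\zeta$ and $S^*$ exceeds $at$ with probability $N^{-a^2+o(1)}$, for fixed $a\ge0$. Choose $\tau=(1-o(1))t$ with $\P(S^*_{12}>\tau+1)\ge N^{-1}\log^2N$. Call $j$ a \emph{candidate} of $i$, written $i\Rightarrow j$, if $S_{ij}^*>\tau$.

Given $V_i$, the entries of row $i$ of $S^*$ are i.i.d., with a law that does not depend on $V_i$. By Chernoff's bound and \eqref{eq:proxy}, there is a deterministic $K\lesssim1$ such that, whp,
\begin{equation}\label{eq:cand}
\parbox{.82\linewidth}{every $i$ has at most $K$ candidates, and the $k+1$ largest scores in row $i$ of $S$ exceed $\tau$ and belong to candidates.}
\end{equation}

For $a\ge0$ and $r>0$ we have $-ry_+^2/(2\beta^2)\le-ay+a^2\beta^2/(2r)$. Optimizing over $a$ gives, for $\tau'=(1+o(1))t$,
\begin{equation}\label{eq:mom}
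\E\exp\Big\{-\frac{r(\tau'-\rho\xi)_+^2}{2\beta^2}\Big\}
\le\exp\Big\{-\frac{\tau'^2}{2\beta^2/r+2\rho^2}\Big\}
\lesssim\begin{cases}N^{-1},&r\to1,\\ N^{\gamma-2},&r\to2.\end{cases}
\end{equation}
Let $\pi(\xi_j)=\P(i\Rightarrow j\mid\xi_j)\le\exp\{-(\tau-\rho\xi_j)_+^2/(2\beta^2)\}$. The $\zeta_{ij}$ along the edges of a tree are independent of each other and of the $\xi_j$. A given oriented tree is thus contained in $\Rightarrow$ with probability $\prod_v\E\,\pi(\xi)^{\mathrm{indeg}(v)}$.

Consider an oriented tree with $e$ edges, all in-degrees at most two, and $h$ vertices of in-degree two. After enlarging $K$, \eqref{eq:mom} gives
\begin{equation}\label{eq:tree}
\E\,\#\{\text{embeddings of the tree in }\Rightarrow\}\le K^eN^{1+\gamma h}.
\end{equation}

\subsection{Degrees}
Applying \eqref{eq:tree} to $i\Rightarrow j\Leftarrow l$ gives $\sum_jD_j^2\lesssim N^{1+\gamma}$.

Whp $\max_j\xi_j\le t+1$, so $i\Rightarrow j$ forces $\beta\zeta_{ij}\ge(1-\rho-o(1))t$. For each $j$, the number of $i$ satisfying this inequality is binomial with mean at most $N^{2\rho/(1+\rho)+o(1)}$. Chernoff's bound gives the claim on $\max_jD_j$. By \eqref{eq:proxy} we also obtain, whp,
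\begin{equation}\label{eq:ipl}
\ip{X_i}{X_j}\ge ct\sqrt d\qquad\text{for every edge } i\to j .
\end{equation}

If $\lambda=0$, the lower bound is $\sum_jD_j^2\ge k^2N$. If $\lambda>0$, fix a small $\eta>0$ and put
\[
a=(1+\eta)\frac{2\rho}{1+\rho^2}<1,\qquad a'=(1+\eta)\frac{\beta}{1+\rho^2}<1 .
\]
Then $\rho a+\beta a'=1+\eta$ and $a^2+2a'^2=(1+\eta)^2(2-\gamma)$. Call $(i,j)$ \emph{strong} if $\xi_j>at$ and $\zeta_{ij}>a't$. By binomial concentration, whp there are $N^{1-a^2+o(1)}$ indices $j$ with $\xi_j>at$, and the number of strong pairs is $1+o(1)$ times its mean $N^{2-a^2-a'^2+o(1)}$.

On the event \eqref{eq:proxy}, a strong pair is an edge unless $S^*_{il}>(1+\eta)t-1$ for some $l\ne i,j$. Given that the pair is strong, this has probability $o(1)$. By Markov's inequality, whp half of the strong pairs are edges. Cauchy--Schwarz gives $\sum_jD_j^2\ge N^{3-a^2-2a'^2+o(1)}$. Let $\eta\downarrow0$. \qed

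\section{Proof of Lemma \ref{le:rep}}

For $i\ne j$ put
\[
\tilde w_{ij}=w_{ij}-\frac{s_i+s_j}{N-2}+\frac{\bar s}{(N-1)(N-2)} .
\]
This is the orthogonal projection of $w$ onto the symmetric arrays with zero row sums, and its squared norm is as stated.

Let $g_i=(1-\epsilon_i)/2$. Then $R_1^w=\bar s/2-s\T g+R_2^w$. Hence $R^w$ differs from $\sum_{i<j}\tilde w_{ij}g_ig_j=\frac14\sum_{i<j}\tilde w_{ij}\epsilon_i\epsilon_j$ by a permutation-invariant constant. Because the row sums vanish, this sum has permutation mean zero and permutation variance
\[
\|\tilde w\|^2\,\E_{\rm perm}[g_1g_2(1-g_3)(1-g_4)]=(\tfrac1{16}+o_P(1))\|\tilde w\|^2 .
\]
Finally,
\[
\sum_{i<j}(w_{ij}-\tilde w_{ij})\epsilon_i\epsilon_j
=\frac{(s\T\epsilon)(\one\T\epsilon)-\bar s}{N-2}-\frac{\bar s\{(\one\T\epsilon)^2-N\}}{2(N-1)(N-2)},
\]
and $\one\T\epsilon=O_P(\sqrt N)$. \qed

\section{Proof of Theorem \ref{th:up}}

Let $X$ be the $N\times d$ data matrix. Given $X$, the labels are independent with means $f_i=\tanh(mx_i)$. For symmetric $Q$ with zero diagonal,
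\begin{equation}\label{eq:var}
\E(\epsilon\T Q\epsilon\mid X)=f\T Qf,\qquad
\mathrm{Var}(\epsilon\T Q\epsilon\mid X)\le4\|Qf\|^2+2\|Q\|_F^2 .
\end{equation}

\subsection{Comparison with isotropic data}
Caffarelli's theorem \cite{Caf} says that the increasing map carrying a density $e^{-\varphi}$ to a density $e^{-\psi}$ is $\sqrt{a/a'}$-Lipschitz if $\varphi''\le a$ and $\psi''\ge a'>0$. The negative log-density of $x_i$ has second derivative in $[1-m^2,1]$. Applying the theorem in both directions, we can write $x_i=\Psi(z_i)$, where $z_i$ is standard normal, $\Psi$ is odd, and $|\Psi(z)-z|\le m^2|z|$. Hence
\[
f_i=mz_i+e_i,\qquad |e_i|\le Cm^3(|z_i|+|z_i|^3),
\]
and $e_i$ is an odd function of $z_i$.

Let $X^0$, $S^0$ and $A^0$ be the data, scores and graph with each $x_i$ replaced by $z_i$. The matrix $X^0$ is standard Gaussian. Let $A'$ be the graph with each $x_i$ replaced by $0$. It is independent of $z$.

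Let $T_{ij}$ be the $k$th largest of the $S^0_{il}$ with $l\ne i,j$. Let $B_j(\eta)$ be the number of $i$ with $|S^0_{ij}-T_{ij}|\le2\eta$. A perturbation of the scores by at most $\eta$ can change only these entries of column $j$ of $A^0$. Whp, $A$ arises from a perturbation of size $\eta_1=m^2d^{-1/2}\log^2N$, and $A'$ from one of size $\eta_2=d^{-1/2}\log^2N$.

\begin{lemma}\label{le:tie}
For deterministic $\eta\in(0,1]$,
\[
\sum_jB_j(\eta)\lesssim\eta N,\qquad \sum_jB_j(\eta)^2\lesssim\eta N+\eta^2N^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Fix distinct $i,l,j$, and condition on everything except the direction of $X_j^0$. This fixes $T_{ij}$ and $T_{lj}$. We may assume that both exceed $\tau$, that the three norms are $(1+O(d^{-1/4}))\sqrt d$, and that $|\ip{\hat X_i^0}{\hat X_l^0}|\le d^{-1/4}$, since whp this holds for all triples.

Two orthonormal coordinates of a uniform point on the sphere of radius $\sqrt d$ have density proportional to $(1-\|y\|^2/d)_+^{(d-4)/2}$. So $y=d^{-1/2}(\ip{X_i^0}{X_j^0},\ip{X_l^0}{X_j^0})$ has density at most $Ce^{-(1-o(1))\|y\|^2/2}$.

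We have $S^0_{ij}=\rho\xi_j^0+\beta y_1$, where $\xi_j^0=(d-\|X_j^0\|^2)/\sqrt{2d}$, and similarly for $l$. Both $i$ and $l$ are therefore counted in $B_j$ with conditional probability at most
\[
C\eta^2\exp\{-(1-o(1))(\tau-2-\rho\xi_j^0)_+^2/\beta^2\}.
\]
The bound \eqref{eq:mom} also holds for $\xi_j^0$, so the expectation is $\lesssim\eta^2N^{\gamma-2}$. The same argument for one row gives $\eta N^{-1}$. Sum and apply Markov's inequality.
\end{proof}

Write
\[
A\T f-m(A^0)\T z=m(A-A^0)\T z+(A-A')\T e+(A')\T e .
\]
Lemma \ref{le:tie} bounds the first two terms, and $\E\|(A')\T e\|^2\le Cm^6N$. Thus
\begin{equation}\label{eq:c1}
\|A\T f-m(A^0)\T z\|^2\lesssim m^2N+m^6N^{1+\gamma}/d .
\end{equation}
Comparing $(A^0)\T z$ with $(A')\T z$ in the same way gives
\begin{equation}\label{eq:c2}
\|A\T f\|^2\lesssim m^2(N+N^{1+\gamma}/d).
\end{equation}
Next let $h_{ij}=f_if_j-m^2z_iz_j$. These variables are $\lesssim m^4$ in size. They are odd in each argument, and so are orthogonal for distinct unordered pairs. Hence
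\begin{equation}\label{eq:c3}
\begin{split}
|f\T Af-m^2z\T A^0z|&=\Big|m^2z\T(A-A^0)z+\sum_{i,j}(A-A')_{ij}h_{ij}+\sum_{i,j}A'_{ij}h_{ij}\Big|\\
&\lesssim m^4N/\sqrt d .
\end{split}
\end{equation}
The graph $A^0$ is unchanged by rotations of $X^0$. So $(A^0,z)$ has the same law as $(A^0,X^0u)$, where $u$ is an independent uniform unit vector.

\subsection{Proof of (a)}
Let $H=(X^0)\T A^0X^0$. By \eqref{eq:ipl}, $\operatorname{tr}H\ge cNt\sqrt d$ whp. Also $\|H\|_F\le\|X^0\|_{\rm op}\|A^0X^0\|_F\le CN\sqrt d$ whp. Given $X^0$, the form $u\T Hu$ has mean $\operatorname{tr}H/d$ and variance at most $2\|H\|_F^2/d^2$. Since $t\to\infty$, Chebyshev's inequality and \eqref{eq:c3} give $f\T Af\ge m^2N/\sqrt d$ whp.

Take $Q=A+A\T$ in \eqref{eq:var}. We have $\|Af\|^2\lesssim m^2N$, so by \eqref{eq:c2} the variance is $\lesssim N+m^2N^{1+\gamma}/d$. This is polynomially smaller than $m^4N^2/d$, because $b<(1-\delta)/2$ and $b<1-\gamma$. In Lemma \ref{le:rep}, $\|\tilde w\|=O(\sqrt N)$ and $|s\T\epsilon|\le\bar s=2kN$. Hence $Z_{\rm edge}\to\infty$.

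\subsection{Proof of (b)}
Now let $H=(X^0)\T A^0(A^0)\T X^0$, which is positive semidefinite. By \eqref{eq:ipl} and Lemma \ref{le:deg},
\[
\operatorname{tr}H=\sum_j\Big\|\sum_iA^0_{ij}X_i^0\Big\|^2
\ge\sum_j\Big(\sum_iA^0_{ij}\ip{X_i^0}{\hat X_j^0}\Big)^2\gtrsim N^{1+\gamma}.
\]
For a standard Gaussian vector $g$ and $\eta>0$,
\[
\P(g\T Hg\le\eta\operatorname{tr}H)\le e\,\E e^{-g\T Hg/(\eta\operatorname{tr}H)}\le e(1+2/\eta)^{-1/2}.
\]
Taking $u=\hat g$ gives $u\T Hu\gtrsim\operatorname{tr}H/d$. Since $\delta<\gamma$ and $b>0$, \eqref{eq:c1} yields
\[
\Xi:=\|A\T f\|^2\gtrsim m^2N^{1+\gamma}/d .
\]
Let $\mathcal D=\sum_jD_j^2$. By our assumptions on $\delta$ and $b$, $\Xi$ is polynomially larger than both $\|f\|^2$ and $\sqrt{\mathcal D}$.

Take $Q=AA\T-kI$. The entries of $AA\T$ are at most $k$ and sum to $\mathcal D$, so $\|AA\T\|_{\rm op}^2\le\|AA\T\|_F^2\le k\mathcal D$. In \eqref{eq:var} the mean is $\Xi-k\|f\|^2$ and the variance is $O(\sqrt{\mathcal D}\,\Xi+\mathcal D)$. Therefore $\epsilon\T Q\epsilon=(1+o_P(1))\Xi$.

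In Lemma \ref{le:rep} we have $\|\tilde w\|\le\sqrt{k\mathcal D}$ and $\bar s/N\le\mathcal D/N\le\sqrt{k\mathcal D}$. Also
\[
|s\T\epsilon|\le\sqrt{\mathcal D}\,\|A\T\epsilon\|+kN,\qquad \|A\T\epsilon\|^2=\epsilon\T Q\epsilon+kN .
\]
The correction term is thus $O_P(\sqrt{\mathcal D\Xi/N}+\sqrt{\mathcal D})=o_P(\Xi)$, and $Z_{\rm shared}\to\infty$.

Finally, suppose $b<b^*$. If $\delta<\gamma$, part (b) applies. If $\delta\ge\gamma$, then $b^*=(1-\delta)/2<1-\gamma$ and part (a) applies. \qed

\section{Proof of Theorem \ref{th:low}}

We keep the notation of Appendix \ref{ap:deg}.

\subsection{Reduction to sparse inner products}
Reveal $\mathcal R=(V_i,|x_i|,\|U_i\|)_{i\le N}$, and put $\sigma_i=\operatorname{sign}x_i$ and $u_i=\hat U_i$. Given $\mathcal R$, the pairs $(\sigma_i,\epsilon_i)$ are independent. They have uniform marginals and correlation $\phi_i=\tanh(m|x_i|)$. The $u_i$ are independent uniform unit vectors in $\mathbb R^n$, independent of $(\sigma,\epsilon)$.

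Order the indices by decreasing $\xi_i$; below, ``$<i$'' refers to this order. The \emph{parents} of $i$ are
\[
J_i=\{j<i:\ i\Rightarrow j\}.
\]
If $i\Rightarrow j$ and $\xi_j<\xi_i$, then also $j\Rightarrow i$. So in every candidate pair one index is a parent of the other. Define
\[
O_i=\big(\ip{u_i}{u_j}+\kappa_{ij}\sigma_i\sigma_j\big)_{j\in J_i},\qquad
\kappa_{ij}=\frac{|x_ix_j|}{\|U_i\|\,\|U_j\|}.
\]
Then $(\mathcal R,O)$ determines all norms and the inner products of all candidate pairs. By \eqref{eq:cand}, it determines $\mathcal G$ whp. It suffices to prove that $\epsilon$ is asymptotically independent of $(\mathcal R,O)$ in total variation.

Put $\theta=2n^{-1/2}\log N$. Whp $\mathcal R$ is \emph{good}, meaning that $|J_i|\le K$, $|x_i|\le\log N$ and $\kappa_{ij}\le\theta^2/2$ for all $i,j$. Fix a good $\mathcal R$.

\subsection{Sequential exposure}
Let $v_1,\dots,v_N$ be further independent uniform unit vectors in $\mathbb R^n$. We generate the $u_i$ in order. Let $\mathbf U$ be the matrix with columns $u_j$, $j\in J_i$, and put $\Sigma=\mathbf U\T\mathbf U$ and $y=\mathbf U\T v_i$. Using fresh randomness, draw $r\in\mathbb R^{J_i}$ from the density
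\begin{equation}\label{eq:dens}
p(r;\Sigma)=c_{n,|J_i|}(\det\Sigma)^{-1/2}(1-r\T\Sigma^{-1}r)_+^{(n-|J_i|-2)/2}.
\end{equation}
This is the law of $\mathbf U\T u$ for a uniform unit vector $u$. Set
\begin{equation}\label{eq:rec}
u_i=\alpha v_i+\mathbf U\chi,\qquad
\alpha=\Big(\frac{1-r\T\Sigma^{-1}r}{1-y\T\Sigma^{-1}y}\Big)^{1/2},\qquad
\chi=\Sigma^{-1}(r-\alpha y).
\end{equation}
If $J_i$ is empty, this means $u_i=v_i$. The vector $u_i$ has unit length and $\mathbf U\T u_i=r$. Its component orthogonal to the parents has a uniform direction, independent of $r$. So $u_i$ is uniform and independent of the earlier $u_j$, as required.

Reveal $v$ as well. Whp it is \emph{good}, meaning that $|\ip{v_a}{v_{a'}}|\le\theta$ for all $a\ne a'$. Fix a good $v$. Given $\sigma$ and $O_{<i}$, the recursion \eqref{eq:rec} determines the earlier $u_j$, and hence $\Sigma=\Sigma_i(\sigma)$. The conditional density of $O_i$ is
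\[
p_\sigma(o)=p\big((o_j-\kappa_{ij}\sigma_i\sigma_j)_{j\in J_i};\ \Sigma_i(\sigma)\big).
\]
Each coordinate of $r$ is distributed as a coordinate of a uniform unit vector. Thus $p_\sigma$ gives mass $1-O(N^{-10})$ to the cube $\|o\|_\infty\le\theta$. From now on we draw each $O_i$ from $p_\sigma$ conditioned on this cube, and denote the conditioned density by $\bar p_\sigma$. This changes the joint law by $O(N^{-9})$ in total variation.

For a constant $L$, let $\mathcal A_i$ consist of $i$ and all indices reached from $i$ in at most $L$ steps from child to parent. The \emph{relative signs} on a set are the products $\sigma_a\sigma_{a'}$ with $a,a'$ in the set.

\begin{lemma}\label{le:sens}
There is a constant $L$ with the following property. For all values of $O_{<i}$ in their cubes, there is a density $p^0$, not depending on $\sigma$, such that on the cube
\[
\frac{\bar p_\sigma(o)}{p^0(o)}=1+\sum_{j\in J_i}a_j(o)\sigma_i\sigma_j+R(o,\sigma)+O(N^{-2}).
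\]
Here $|a_j|\lesssim d^{-1/2}$, $|R|\lesssim d^{-1}$, and $R$ depends on $\sigma$ only through the relative signs on $\mathcal A_i$. All bounds are uniform and deterministic.
\end{lemma}

\begin{proof}
For each sign vector $\sigma$, run \eqref{eq:rec} with the given observations. At every step $\|r\|_\infty\le2\theta$. The recursion writes $u_i=\sum_ac_{ia}v_a$, where
\[
c_i=\alpha e_i+\sum_{j\in J_i}\chi_jc_j
\]
is supported on indices up to $i$, and $e_i$ is the $i$th basis vector.

We claim that $\|c_i-e_i\|_1\le21K\theta$ for all $i$. Suppose this holds for the parents of $i$. Then $\|c_j\|_1\le2$ for $j\in J_i$, and $\|y\|_\infty\le2\theta$ because $c_{ji}=0$. The off-diagonal entries of $\Sigma$ are $O(K\theta)$, so $\|\Sigma-I\|_{1\to1}\le1/2$. It follows that $|\alpha-1|=O(K\theta^2)$ and $\|\chi\|_1\le10K\theta$, which proves the claim for $i$.

Now compare two sign vectors $\sigma,\sigma'$. Put $\Delta_i=\|c_i(\sigma)-c_i(\sigma')\|_1$ and $\Delta=\max_{j\in J_i}\Delta_j$. The entries of $\Sigma$ differ by at most $2\Delta$, and those of $y$ by at most $\theta\Delta$. The entries of $r$ differ by at most $\theta^2\iota_i$, where $\iota_i$ indicates that $\sigma_i\sigma_j\ne\sigma_i'\sigma_j'$ for some $j\in J_i$.

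On the convex region $\|r\|_\infty,\|y\|_\infty\le2\theta$, $\|\Sigma-I\|_{1\to1}\le1/2$, the derivatives of $(\alpha,\chi)$ are $\lesssim1$ in $r$ and $y$, and $\lesssim\theta$ in $\Sigma$. Hence, for a deterministic $K'\lesssim1$,
\[
\Delta_i\le K'\Big(\theta^2\iota_i+\theta\max_{j\in J_i}\Delta_j\Big).
\]
Since $K'\theta\le1/2$ for large $N$, induction gives $\Delta_i\le2K'\theta^2\lesssim d^{-1}$ for all $i$. If $\sigma$ and $\sigma'$ have the same relative signs on $\mathcal A_i$, iterating $L-1$ times gives $\max_{j\in J_i}\Delta_j\lesssim d^{-(L+1)/2}$.

On the same region, the logarithm of \eqref{eq:dens} has first derivatives $\lesssim\sqrt d$ and second derivatives $\lesssim d$ in $r$. Its first derivatives in $\Sigma$ are $\lesssim1$. Take $p^0(o)=p(o;\Sigma_i(\one))$. Since $\kappa_{ij}\lesssim d^{-1}$, Taylor's formula gives
\[
p_\sigma/p^0=1+\sum_ja_j\sigma_i\sigma_j+R'(o,\sigma),\qquad a_j=-\kappa_{ij}\,\partial_j\log p^0,\qquad |R'|\lesssim d^{-1}.
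\]
For sign vectors with the same relative signs on $\mathcal A_i$, the values of $R'$ differ by $\lesssim d^{-(L+1)/2}$. Choose $L$ with $\delta(L+1)>4$, and let $R$ be the value of $R'$ at a fixed representative of each such class. The normalization of $\bar p_\sigma$ contributes $O(N^{-10})$.
\end{proof}

\subsection{Comparison with erasure channels}
Let $P,Q$ be laws of $\sigma$, and let $P\bar p$, $Q\bar p$ be the resulting densities of $O_i$. Write $P_H$ for the law of the relative signs on a set $H$. By Lemma \ref{le:sens}, $P\bar p\ge p^0/2$ on the cube, and
\[
\frac{|Q\bar p-P\bar p|}{p^0}\le2\sum_j|a_j|\,\mathrm{TV}(Q_{\{i,j\}},P_{\{i,j\}})+2\|R\|_\infty\mathrm{TV}(Q_{\mathcal A_i},P_{\mathcal A_i})+O(N^{-2}).
\]
Bound $\KL$ by $\chi^2$, and apply Cauchy--Schwarz and Pinsker's inequality. For a deterministic $q\lesssim1/d$, this gives
\begin{equation}\label{eq:noisy}
\KL(Q\bar p\,\|\,P\bar p)\le q\sum_{j\in J_i}\KL(Q_{\{i,j\}}\|P_{\{i,j\}})+q^2\KL(Q_{\mathcal A_i}\|P_{\mathcal A_i})+O(N^{-4}).
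\end{equation}

Define a new observation $\mathcal E_i$ as follows. Independently of everything else, $i$ chooses at most one set. It chooses each pair $\{i,j\}$, $j\in J_i$, with probability $q$, and it chooses $\mathcal A_i$ with probability $q^2$. Then $\mathcal E_i$ reports the choice and the relative signs on the chosen set. Apart from its error term, the right side of \eqref{eq:noisy} is exactly the divergence between the laws of $\mathcal E_i$ under $Q$ and $P$.

Condition on $\mathcal H=(O_{<i},\mathcal E_{>i})$. Both $\epsilon\to\sigma\to O_i$ and $\epsilon\to\sigma\to\mathcal E_i$ are then Markov chains. Apply \eqref{eq:noisy} with $P=\mathcal L(\sigma\mid\mathcal H)$ and $Q=\mathcal L(\sigma\mid\mathcal H,\epsilon)$, and average. By the chain rule for mutual information,
\[
I(\epsilon;O_{\le i},\mathcal E_{>i})\le I(\epsilon;O_{<i},\mathcal E_{\ge i})+O(N^{-4}).
\]
Summing over $i$ gives $I(\epsilon;O)\le I(\epsilon;\mathcal E)+O(N^{-3})$.

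Merge intersecting chosen sets into \emph{clusters}. Given the choices, $\mathcal E$ reveals exactly the relative signs within each cluster. Given $\mathcal E$, the labels of different clusters are independent. On a cluster $H$ their density with respect to the uniform law is $\sum_{F\subseteq H,\ |F|\text{ even}}\prod_{i\in F}\phi_i\sigma_i\epsilon_i$. Its second moment is
\[
\sum_{F\subseteq H,\ |F|\text{ even}}\ \prod_{i\in F}\phi_i^2\le\prod_{\{i,j\}\subseteq H}(1+\phi_i^2\phi_j^2).
\]
Use $\KL\le\log(1+\chi^2)$ and $\phi_i\le m\log N$. For good $(\mathcal R,v)$ we obtain
\begin{equation}\label{eq:info}
I(\epsilon;O)\le(m\log N)^4\,\E(\mathcal P\mid\mathcal R)+O(N^{-3}),
\end{equation}
where $\mathcal P$ is the number of pairs of distinct indices in a common cluster.

\subsection{Counting connected pairs}
\begin{lemma}\label{le:count}
If $\delta>\gamma/2$, then $\E[\mathcal P;\ \mathcal R\text{ good}]\lesssim N/d+N^{1+\gamma}/d^2$.
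\end{lemma}

\begin{proof}
Take two distinct indices in one cluster, and a shortest chain $H_1,\dots,H_r$ of chosen sets joining them. Consecutive sets intersect and the others are disjoint. Call the two indices $j_0\in H_1$ and $j_r\in H_r$, and pick $j_a\in H_a\cap H_{a+1}$ for $0<a<r$.

Let $i_a$ be the index that chose $H_a$; these indices are distinct. Each element of $H_a$ is reached from $i_a$ by a directed path of candidate edges inside $H_a$, of length at most $L$. When $H_a$ was chosen as a pair, we use only its single edge. Suppose $r_1$ sets were chosen as pairs and $r_2$ as sets $\mathcal A_i$, and put $\nu=r_1+2r_2\ge r\ge1$.

We build an oriented tree, starting from the vertex $j_0$. At step $a$, first add the path from $i_a$ to $j_{a-1}$, stopped when it first meets the current tree. Then add the part of the path from $i_a$ to $j_a$ that follows its last visit to the current tree. The result is a tree with at most $2Lr$ edges that contains $j_0$, $j_r$ and every $i_a$.

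At step $a$, only vertices of $H_a$ gain an incoming edge, and each gains at most one. So all in-degrees are at most two. A vertex of in-degree two gains its edges at consecutive steps $a$ and $a+1$, and it is the endpoint of the first path of step $a+1$. Each step is therefore involved in at most two such vertices. A step whose set is a pair adds at most one edge, so it is involved in at most one. The number $h$ of vertices of in-degree two thus satisfies
\[
2h\le r_1+2r_2=\nu .
\]

Mark $j_0$, $j_r$ and the $i_a$ on the tree, together with the type of choice made by each $i_a$. There are at most $C^\nu$ shapes of such marked oriented trees. Given a good $\mathcal R$, the marked indices make choices of the prescribed types with probability at most $(Kq)^{r_1}q^{2r_2}\le(Kq)^\nu$. An embedded marked tree determines the pair $j_0,j_r$. By \eqref{eq:tree},
\[
\E[\mathcal P;\ \mathcal R\text{ good}]\le N\sum_{\nu\ge1}(CK^{2L+1}q)^\nu N^{\gamma\lfloor\nu/2\rfloor}.
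\]
Increasing $\nu$ by two multiplies a term by $\lesssim N^\gamma/d^2$, which is polynomially small. The terms $\nu=1,2$ give the claim.
\end{proof}

By \eqref{eq:info} and Lemma \ref{le:count}, the expected conditional mutual information on the good event is
\[
\lesssim m^4\Big(\frac Nd+\frac{N^{1+\gamma}}{d^2}\Big)+N^{-3},
\]
which tends to zero when $b>b^*$. The labels are independent of $(\mathcal R,v)$. Pinsker's inequality now gives the total variation statement, since the bad events and the conditioning on cubes cost $o(1)$.

The product law $\mathcal L(\mathcal G)\otimes\mathcal L(\epsilon)$ is the law of $(\mathcal G,\epsilon)$ under the null hypothesis $F_X=F_Y=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$. This gives the bound on the power. \qed

\section{Proof of Theorem \ref{th:w} and Corollary \ref{co:w}}

By rotation invariance we may take $\mu=mu$ with $u$ uniform on the unit sphere. Given $(X,u)$, the labels are independent with means $f_i=\tanh(m\ip{X_i}u)$. The assumptions imply that $m^4N/d$ and $m^2(1+\Lambda/d)$ are polynomially small.

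Standard bounds on Gaussian matrices, including Chevet's inequality \cite{Ver}, give with probability $1-O(N^{-10})$
\[
\|X\T X-NI\|_{\rm op}\le C(\sqrt{Nd}+m^2N),\qquad
\max_{\|y\|=1}\|Xy\|_4\le C(N^{1/4}+\sqrt d).
\]
By a union bound, with the same probability every set of $\lceil d/\log N\rceil$ rows of $X$ has operator norm at most $C\sqrt d$. Sort the entries of $a\in\mathbb R^N$ by absolute value and cut them into blocks of this size. This gives
\begin{equation}\label{eq:rip}
\|X\T a\|\le C\big(\sqrt d\,\|a\|_2+\sqrt{\log N}\,\|a\|_1\big)\qquad\text{for all }a .
\end{equation}

\subsection{The posterior direction}
Given $X$, the direction $u$ has the even density proportional to $e^{\Phi}$, where $\Phi(u)=\sum_i\log\cosh(m\ip{X_i}u)$. Use $a\tanh a\ge a^2-a^4/3$. The spherical Hessian of $\Phi$ in a unit tangent direction $y$ is at most
\[
m^2(\|Xy\|^2-\|Xu\|^2)+\tfrac13m^4\|Xu\|_4^4\le C(m^2\sqrt{Nd}+m^4N+m^4d^2)=o(d).
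\]
The sphere has Ricci curvature $d-2$, so the posterior has Bakry--\'Emery curvature at least $d/2$. Consequently \cite{BGL}, it satisfies $\mathrm{Var}\,g\le(2/d)\E\|\nabla g\|^2$, and every $1$-Lipschitz function is sub-Gaussian with variance proxy $O(1/d)$. In particular, two independent posterior draws satisfy
\begin{equation}\label{eq:over}
\E\big(|\ip u{u'}|^r\mid X\big)\le C_rd^{-r/2}.
\end{equation}
Each $(wf)_j$ is an odd function of $u$, so it has posterior mean zero. The variance bound and \eqref{eq:rip} give
\begin{equation}\label{eq:wf}
\E(\|wf\|^2\mid X)\le Cm^2\Big(\|w\|^2+\frac{\log N}d\|s\|^2\Big)=o(\|w\|^2).
\end{equation}

Next we show that, simultaneously for all distinct $i_1,\dots,i_4$,
\begin{equation}\label{eq:four}
|\E(f_{i_1}f_{i_2}f_{i_3}f_{i_4}\mid X)|\lesssim m^4/d .
\end{equation}
Let $[\cdot]$ denote posterior expectation given the other $N-4$ observations. The bound \eqref{eq:over} holds for it with probability $1-O(N^{-10})$. The conditional expectation in \eqref{eq:four} equals $[\prod_a\sinh(m\ip{X_{i_a}}u)]$ divided by $[\prod_a\cosh(m\ip{X_{i_a}}u)]\ge1$.

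For a standard Gaussian vector $g$, unit vectors $u_1,\dots,u_{2r}$ and independent uniform signs $\eta_l$,
\[
\E\prod_{l=1}^{2r}\sinh(m\ip g{u_l})
=e^{rm^2}\,\E\Big\{\prod_l\eta_l\cdot\exp\Big(m^2\sum_{l<l'}\eta_l\eta_{l'}\ip{u_l}{u_{l'}}\Big)\Big\}.
\]
Taylor terms of degree less than $r$ vanish, so this is $O\big((m^2\max_{l<l'}|\ip{u_l}{u_{l'}}|)^r\big)$. If the four observations were standard Gaussian, \eqref{eq:over} would thus bound the $2r$th moment of the numerator by $C_r(m^4/d)^{2r}$.

Given the true direction, their actual law has a density with bounded $L^2$ norm with respect to the standard Gaussian law. By Cauchy--Schwarz, the $r$th absolute moment of the numerator is at most $C_r(m^4/d)^r$. Markov's inequality with large $r$ and a union bound prove \eqref{eq:four}.

Expand $(f\T wf)^2$ over pairs of edges. The pairs with a common node contribute at most $4\sum_jf_j^2(wf)_j^2\le4\|wf\|^2$. The disjoint pairs are controlled by \eqref{eq:four} and $\bar s^2\le CN\|w\|^2$. With \eqref{eq:wf}, we conclude that
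\[
\|wf\|=o_P(\|w\|),\qquad f\T wf=o_P(\|w\|).
\]

\subsection{Coupling}
Given $(X,u)$, couple each $\epsilon_i$ with a uniform sign $\epsilon_i^0$, independently over $i$, so that $\P(\epsilon_i\ne\epsilon_i^0)=|f_i|/2$. With $\bar\epsilon=\epsilon-f$,
\[
\epsilon\T w\epsilon-(\epsilon^0)\T w\epsilon^0=f\T wf+2\bar\epsilon\T wf+(\bar\epsilon-\epsilon^0)\T w(\bar\epsilon+\epsilon^0).
\]
The last two terms have conditional mean zero. Their conditional variances are $O(\|wf\|^2)$ and $O(\max_i|f_i|\,\|w\|^2)$, and $\max_i|f_i|\lesssim m$. So the difference is $o_P(\|w\|)$, while $(\epsilon^0)\T w\epsilon^0=O_P(\|w\|)$.

Since $\Lambda=o(N)$ whp, we have $\|\tilde w\|=(1+o(1))\|w\|$ and $\bar s/N\le\|s\|/\sqrt N=o(\|w\|)$. Moreover, $|s\T\epsilon|\le\sqrt N\|wf\|+O_P(\|s\|)$ and $|s\T\epsilon^0|=O_P(\|s\|)$. The corrections in Lemma \ref{le:rep} are therefore $o_P(\|w\|)$ for both label vectors. This proves Theorem \ref{th:w}.

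\subsection{Proof of the corollary}
Let $G$ be the undirected graph, so that $|G|\ge kN/2$ and $d_j\le D_j+k$. For an edge $e=\{i,j\}$ put $d_e=\max(d_i,d_j)$. By Cauchy--Schwarz,
\[
\|s\|^2\le\sum_jd_j\sum_iw_{ij}^2\le2\sum_ed_ew_e^2 .
\]
For arbitrary weights, Lemma \ref{le:deg} gives $\Lambda\le2\max_jd_j\lesssim N^{\sqrt3-1}$, which proves (b).

If $w_e$ is nonincreasing in $d_e$, Chebyshev's sum inequality gives
\[
\Lambda\le\frac2{|G|}\sum_ed_e\le\frac2{|G|}\sum_jd_j^2\lesssim N^{1/2}.
\]
For $w=A+A\T$ we have $\Lambda\le\sum_j(D_j+k)^2/(kN)\lesssim N^{1/2}$ directly. Since $1/2-\delta<(1-\delta)/2$, part (a) follows. \qed

\end{document}
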